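# Streaming Summarization under Random Deletions: An α² Threshold for Black-Box Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much memory does a streaming summary need if each element is later withdrawn, independently, with probability $p$? Mirzasoleiman, Karbasi and Krause (2017) keep the ratio $\alpha$ of a streaming algorithm by chaining about $(1-p)^{-k}$ copies of it, where $k$ is the solution size. We determine what can be kept without exponential memory. For deletions made after the stream, and any deterministic base algorithm, polynomially many copies in the same chain give ratio $\alpha^2$. No general reduction does better. For every fixed $\alpha$ and $p$, we construct oracle instances on which ratio $\alpha$ takes $O(k^2)$ stored elements without deletions, while any constant ratio above $\alpha^2$ takes $(1-p)^{-k}/k^4$ with them. These instances have a monotone submodular objective and a feasible family that is not down-closed. The loss disappears for base algorithms that accept few elements. In particular, monotone submodular maximization under a cardinality constraint has a one-pass $(1/2-\epsilon)$-approximation storing $\tilde O(k/(1-p))$ elements, for constant $\epsilon$ and failure probability.

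## 1. Introduction

A service that summarizes a stream of user data must expect that some users will take their data back. If a fixed fraction of them do, the number of deletions grows with the stream. Guarantees that spend memory on each deletion then amount to storing a constant fraction of the data.

Mirzasoleiman et al. (2017) observed that random deletions are easier. Their ROBUST-STREAMING method chains $r$ copies of a streaming algorithm, each reading what its predecessor discards. Suppose each element survives with probability $q=1-p$. Their Theorem 2 takes $r=q^{-k}\log(1/\delta)$, so that some copy's solution survives intact with probability $1-\delta$. This number is independent of the stream length, but exponential in $k$. Yet their largest experiment deletes 99% of the data, with $k=10{,}000$ and at most five copies.

This leads to our question. *What does the chain guarantee when it is far too short for any copy to survive, and could another reduction guarantee more?* We consider deletions that take effect after the stream, and prove the following.

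- **Polynomial memory gives $\alpha^2$** (Theorem 1). This holds for every deterministic base algorithm, objective and constraint. The chain is unchanged. We only replay its survivors, in a particular order, through one more copy.
- **Beating $\alpha^2$ costs the full exponential** (Theorem 2). In the oracle model with general feasible families, it can require $q^{-k}/k^4$ stored elements. With $q^{-k}$ times a polynomial, all of $\alpha$ is recovered. So the best general guarantee jumps from $\alpha^2$ to $\alpha$ at memory $q^{-k}$, up to polynomial factors.
- **Standard submodular problems escape the loss** (Theorems 3 and 4). A different reduction keeps the ratio of any deterministic algorithm that, given a target value, changes its state only a few times. It covers cardinality constraints and, for monotone objectives, matroids and matchoids. These two theorems bound memory, not running time.

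## 2. Background and Related Work

Without deletions, the optimal one-pass ratio for monotone submodular maximization under a cardinality constraint is $1/2$ (Badanidiyuru et al., 2014; Feldman et al., 2023). Alaluf et al. (2022) attain it for non-monotone functions using exponential time. For monotone functions, Chekuri et al. (2015) obtain $1/(4\kappa)$ on $\kappa$-matchoids, and Feldman et al. (2022) obtain
$$\rho_\star=\max_{\lambda\ge0}\frac{1-e^{-\lambda}}{1+\lambda}\approx0.3178$$
on matroids. Hajiaghayi et al. (2026) show that $\rho_\star$ is optimal for near-linear memory. They also show that, with such memory, unrestricted deletions rule out any constant one-pass ratio for matroids.

Later work on deletion-robust summaries allows $d$ worst-case deletions (Mitrović et al., 2017; Kazemi et al., 2018; Dütting et al., 2022; Zhang et al., 2022). These summaries have size $\Omega(d)$, which for us is linear in the stream length. Dughmi et al. (2023) study independently surviving elements and obtain summaries of expected size $k/q$. Their construction is offline and uses the marginals of the random optimum. For one pass, we know of no earlier guarantee for these submodular problems with memory polynomial in $k$ and $1/q$. We also know of no earlier lower bound for reductions to random deletions.

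Several of our tools have precedents.

- The proof of Theorem 1 is a cut-and-paste argument, of the kind used for set disjointness (Alon et al., 1999). Here it proves an algorithm correct.
- Theorem 2 hides indices that later elements reveal, as do Feldman et al. (2023) and Hajiaghayi et al. (2026).
- Theorem 3 keeps elements that are likely to matter for a random subset, as do Goemans & Vondrák (2006). It also reinserts rejected elements without changing a run, as do Barbosa et al. (2015).

## 3. Random-Deletion Model

### 3.1. Static Summarization

An instance consists of a finite universe, a non-negative set function $f$, and a family $\mathcal I\ni\emptyset$ of feasible sets of size at most $k$. We write
$$\mathrm{OPT}(S)=\max\{f(I): I\in\mathcal I,\ I\subseteq S\},\qquad f(e\mid S)=f(S+e)-f(S).$$
Submodularity and down-closedness are assumed only where stated. Submodular functions satisfy $f(\emptyset)=0$.

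### 3.2. Random Deletions

A set $V$ of distinct elements arrives in arbitrary order. A random set $R\subseteq V$ contains each element independently with probability $q\in(0,1)$. After the stream, the elements outside $R$ are deleted.

Most of our upper bounds allow more. They hold simultaneously for all survivor sets $W$ with $R\subseteq W\subseteq V$. Thus an adversary who sees the summary may choose which of the elements outside $R$ actually leave. Our lower bound holds already for $W=R$.

### 3.3. Limited Memory

An algorithm may query $f$ and $\mathcal I$ only on the elements it holds, together with the arriving element. A discarded element cannot be recovered or output. *Memory* is the number of elements held.

A *base algorithm* is deterministic. Between arrivals, its *configuration* consists of a list of at most $s$ elements and $b$ further bits, including any counters. Its output is a feasible subset of the list, determined by the configuration. It is *$\alpha$-approximate* if, on every sequence $X$ of distinct elements, the output has value at least $\alpha\,\mathrm{OPT}(X)$.

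Logarithms are base 2. The notation $\tilde O$ hides logarithmic factors in the parameters, but never in the stream length.

## 4. Example Base Algorithms

Theorem 1 applies to any base algorithm. Several known algorithms have an additional property once a target value $v>0$ is given.

A *$(v,\alpha,B)$-filter* is a deterministic rule that accepts or rejects an arriving element, using only that element and the sequence accepted so far. On every sequence $X$ of distinct elements, it accepts a set $A$ with $|A|\le B$, and
$$\mathrm{OPT}(X)\ge v\quad\Longrightarrow\quad \mathrm{OPT}(A)\ge\alpha v .$$

**Lemma 1.** *For submodular $f$, every $v>0$ and every $\epsilon\in(0,1)$, there are filters with $B=\tilde O(k/\epsilon)$ and*

1. *$\alpha=1/2-\epsilon$ for a cardinality constraint;*
2. *$\alpha=\rho_\star-\epsilon$ for monotone $f$ and a matroid;*
3. *$\alpha=(1-\epsilon)/(4\kappa)$ for monotone $f$ and a $\kappa$-matchoid.*

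These are versions of the algorithms of Alaluf et al. (2022), Feldman et al. (2022) and Chekuri et al. (2015), respectively. All proofs are in the supplementary materials.

## 5. The Replay Algorithm

### 5.1. Small Summaries Need Not Exist

**Bad Example (Blocks).** Split $V$ into a very large number of disjoint blocks of size $k$. Let the non-empty feasible sets be the blocks, and let $f(S)=|S|$. Some block survives with high probability. But a summary needs $\Omega(q^{-k})$ blocks to contain a surviving one with constant probability.

A general polynomial bound must therefore use the fact that the base algorithm has small memory.

### 5.2. Replaying the Survivors

Write the final memories of the $r$ copies as the columns of an $s\times r$ array. Deletions typically damage every column. We feed the survivors to a fresh copy *row by row*. This copy has too few configurations to remember, for every column, that something was missing. It must therefore behave exactly as it would on some input that contains a complete column.

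> **Algorithm 1: REPLAY**
>
> 1. Feed the stream to copy 1. For $j<r$, feed every element discarded by copy $j$ to copy $j+1$.
> 2. Let $M_j$ be the final list of copy $j$, and let $M=\bigcup_jM_j$.
> 3. For $i=1,\dots,s$, let row $L_i$ consist of the $i$-th entries of $M_1,\dots,M_r$, where they exist, in this order.
> 4. Given the survivors $W$, feed $L_1\cap W,\dots,L_s\cap W$ to a fresh copy and return its output.

**Theorem 1.** *Let the base algorithm be deterministic and $\alpha$-approximate, with $s$ elements and $b$ further bits. Suppose*
$$qr\ \ge\ sb+(s^2+k)\log(rs+1)+\log(1/\delta).$$
*Then, with probability at least $1-\delta$, for every $W\supseteq R$, REPLAY returns a feasible subset of $W$ of value at least $\alpha^2\,\mathrm{OPT}(W)$. In particular, $r=\tilde O((s^2+sb+k)/q)$ copies suffice.*

### 5.3. The Square Cannot Be Avoided

For comparison, we restate the exponential bound of Mirzasoleiman et al. (2017) in our model. The proof is theirs, with a union bound added.

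**Proposition 1.** *For the same chain, suppose $q^kr\ge k\log(rs+1)+\log(1/\delta)$. Then, with probability at least $1-\delta$, $\mathrm{OPT}(M\cap W)\ge\alpha\,\mathrm{OPT}(W)$ for every $W\supseteq R$.*

There is no general trade-off between these two results.

**Theorem 2.** *Fix $\alpha,q\in(0,1)$. For every sufficiently large $k$ there is a family of instances on a common universe of size $2^{O(k^3)}$, with $f$ monotone submodular and $\mathcal I$ not down-closed, such that:*

1. *One base algorithm with $s=O(k^2)$ and $b=0$ is $\alpha$-approximate on every instance of the family.*
2. *For every randomized one-pass algorithm that holds at most $q^{-k}/k^4$ elements, there are an instance and a stream on which, with probability $1-O(1/k)$, $\mathrm{OPT}(R)=1$ and the output has value at most $\alpha^2$.*

*Part 2 allows unlimited computation and unlimited auxiliary bits.*

In the construction, any $k-3$ items form a *context*. Given one context, it is easy to retain a substitute for a hidden optimal item. But a substitute is usable only together with a context of the right color. We show that a small summary contains few such contexts, and each survives with probability only $q^{k-3}$.

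## 6. Avoiding the Loss with Pools

For filters, we can anticipate the deletions when deciding what to store. A *pool* $P$ is a list that only grows. A *$q$-sample* of $P$ keeps each entry independently with probability $q$, preserving the order.

> **Algorithm 2: POOLS**
>
> Offer each arriving element $e$ to pools $P_1,\dots,P_r$ in turn, and discard it if none admits it. Pool $P$ admits $e$ if the filter, after reading a $q$-sample of $P$, would accept $e$ with probability at least $1/(2k)$.

The next statement allows some elements to be stored separately. We use this to guess $v$.

**Theorem 3.** *Let $H\subseteq V$ be a fixed set, possibly empty. Run POOLS on $V\setminus H$ with a $(v,\alpha,B)$-filter, and put $M=H\cup\bigcup_jP_j$. Each pool has at most $2kB/q$ elements. If*
$$r\ge k\log(2kBr/q+|H|+1)+\log(1/\delta),$$
*then, with probability at least $1-\delta$, every $W\supseteq R$ with $\mathrm{OPT}(W)\ge v$ satisfies $\mathrm{OPT}(M\cap W)\ge\alpha v$.*

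**Corollary 1.** *For each problem in Lemma 1, with the ratio $\alpha$ given there, one pass builds a summary $M$ in memory $\tilde O(k^3/(q\epsilon^2))$, with no target value given. With probability at least $1-\delta$, $\mathrm{OPT}(M\cap W)\ge(\alpha-2\epsilon)\,\mathrm{OPT}(W)$ for every $W\supseteq R$.*

For the basic problem, a finer admission rule gives nearly optimal memory.

**Theorem 4.** *Let $f$ be monotone submodular, under a cardinality constraint $k$. There is a one-pass algorithm with memory*
$$O\!\left(\frac{k\log^2(k/\epsilon)}{q\,\epsilon^4\,\delta}\right)$$
*that, with probability at least $1-\delta$, returns a feasible subset of $R$ of value at least $(1/2-\epsilon)\,\mathrm{OPT}(R)$.*

Memory $\Omega(k/q)$ is necessary for any constant ratio, already for $f(S)=|S|$. Indeed, $m$ stored elements leave only $qm$ survivors in expectation.

| Setting | Ratio | Memory | Reference |
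|---|---|---|---|
| Any base algorithm | $\alpha$ | $\tilde O(sk^2q^{-k})$ | Proposition 1 |
| Any base algorithm | $\alpha^2$ | $\tilde O(s(s^2+sb+k)/q)$ | Theorem 1 |
| Hard family | constant $>\alpha^2$ | more than $q^{-k}/k^4$ | Theorem 2 |
| Non-monotone, cardinality | $1/2-\epsilon$ | $\tilde O(k^3/q)$ | Corollary 1 |
| Monotone, matroid | $\rho_\star-\epsilon$ | $\tilde O(k^3/q)$ | Corollary 1 |
| Monotone, $\kappa$-matchoid | $1/(4\kappa)-\epsilon$ | $\tilde O(k^3/q)$ | Corollary 1 |
| Monotone, cardinality | $1/2-\epsilon$ | $\tilde O(k/q)$ | Theorem 4 |

*Table 1: One-pass summaries under random deletions, for constant $\epsilon$ and $\delta$. Proposition 1 and Corollary 1 extract the solution by exhaustive search in the summary.*

## 7. Conclusion

For deterministic base algorithms and general constraints, a reduction with polynomial memory can guarantee $\alpha^2$ under random deletions, and no better constant. The factor $(1-p)^{-k}$ of Mirzasoleiman et al. is thus essentially optimal for keeping $\alpha$ in general. It is unnecessary for the submodular problems of Table 1.

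Three questions remain open. We do not know whether $\alpha^2$ is tight for down-closed constraints. Theorem 1 does not cover randomized base algorithms. Finally, if requests arrive during the stream, Theorems 1 and 3 apply at any fixed time only if deleted elements may be flagged and kept out of the output. Erasing them immediately would need a further idea.

---

# Supplementary Materials

## Proof of Theorem 1

The lists $M_j$ are disjoint and do not depend on $R$.

**One complete column suffices.** For every feasible $O\subseteq V$ and every $j$,
$$\mathrm{OPT}\big(M_j\cup(O\cap M)\big)\ge\alpha f(O).\tag{1}$$
Indeed, copy $j$ has read exactly $V\setminus(M_1\cup\dots\cup M_{j-1})$. Let it continue with the elements of $O$ that it has not read. It has then read all of $O$, and it holds only elements of $M_j\cup(O\cap M)$. Its output proves (1).

**Patterns.** Let $\sigma_0$ be the initial configuration. The *trace* of $X\subseteq M$ is $(\sigma_1,\dots,\sigma_s)$, where $\sigma_i$ is the configuration after reading $X\cap L_1,\dots,X\cap L_i$. A *pattern* $\pi$ consists of a trace and a set $C\subseteq M$ with $|C|\le k$. There are at most $2^b(rs+1)^s$ configurations over $M$. Hence there are at most $2^{sb}(rs+1)^{s^2+k}$ patterns.

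Given $\pi$, call $Y\subseteq L_i$ a *bridge* for row $i$ if $Y\supseteq C\cap L_i$ and reading $Y$ in row order takes $\sigma_{i-1}$ to $\sigma_i$. Let $U(\pi)$ be the set of elements of $M$ that lie in no bridge. This set depends on $\pi$ but not on $R$.

If $|U(\pi)|\ge r$, then $R$ misses $U(\pi)$ with probability at most $(1-q)^r\le2^{-qr}$. By the hypothesis on $r$ and a union bound, with probability at least $1-\delta$,
$$R\cap U(\pi)=\emptyset\ \Longrightarrow\ |U(\pi)|<r\qquad\text{for every pattern }\pi.\tag{2}$$

**Cut and paste.** Assume (2). Fix $W\supseteq R$ and an optimal solution $O\subseteq W$. Let $\pi$ consist of the trace of $M\cap W$ and the set $C=O\cap M$.

Each $L_i\cap W$ is a bridge, so $U(\pi)$ misses $W$ and therefore misses $R$. By (2), $|U(\pi)|<r$. Thus some column $M_j$ is disjoint from $U(\pi)$.

In each row, choose a bridge containing that row's entry of $M_j$. If there is no such entry, choose any bridge. The concatenation of these bridges is a sequence of distinct elements. It contains $M_j\cup C$ and leads from $\sigma_0$ to $\sigma_s$. The output at $\sigma_s$ therefore has value at least
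$$\alpha\,\mathrm{OPT}(M_j\cup C)\ge\alpha^2f(O),$$
by (1). REPLAY also ends in $\sigma_s$, having read only elements of $W$. So it returns this output, and the output lies in $W$. ∎

## Proof of Proposition 1

Fix $C\subseteq M$ with $|C|\le k$, and let $Y_j$ be an optimal solution within $M_j\cup C$. The sets $Y_j\setminus C$ are disjoint and have size at most $k$. So one of them lies in $R$, except with probability $(1-q^k)^r\le2^{-q^kr}$. Take a union bound over the at most $(rs+1)^k$ sets $C$. For an optimal $O\subseteq W$, use $C=O\cap M$ and apply (1). ∎

## Proof of Theorem 2

Constants in this proof may depend on $q$. Set
$$t=k-3,\quad m=\lfloor q^{-k}/k^4\rfloor,\quad \ell=\lceil(t+1)\log m\rceil+1,\quad G=km\ell .$$
The universe contains $k$ *items* at each *address* in $[G]^\ell$. The address $a(y)$ of an item $y$ is part of its name, and addresses are ordered lexicographically. There are $N=kG^\ell$ items, with $\ell=O(k^2)$ and $\log N=O(k^3)$. The universe also contains $k$ *tokens* of each of three kinds: bronze, silver and gold.

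### A coloring

Put $\Lambda=\lceil m(\log N+\ell)\rceil+1=O(mk^3)$. There is a map $\chi$ from $t$-sets of items to $\{0,1\}^\ell$ with the following property.

> (∗) For every set $M$ of at most $m$ items and every set $\Gamma$ of at most $m$ colors, fewer than $\Lambda$ of the $t$-subsets of $M$ have their color in $\Gamma$.

To see this, choose $\chi$ uniformly at random. It suffices to consider $|M|=|\Gamma|=m$. A given pair violates (∗) with probability at most $(m^t\cdot m2^{-\ell})^\Lambda\le2^{-\Lambda}$. There are at most $N^m2^{\ell m}<2^\Lambda$ pairs, so a suitable $\chi$ exists. We fix one for the whole family.

### The instances

View the addresses as the leaves of a $G$-ary tree, whose internal nodes are the strings of length less than $\ell$. An instance is specified by a *cut* $c(u)\in[G]$ at every internal node $u$.

Following the cuts from the root gives an address $a^*$, defined by $a^*_i=c(a^*_{<i})$. The items at $a^*$ are the *needles*. The *mark* of an address $a$ at level $i\in[\ell]$ is
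$$\mu_i(a)=\begin{cases}*&\text{if }a_{\le i}=a^*_{\le i},\\ 0&\text{otherwise, if }a_i\le c(a_{<i}),\\ 1&\text{otherwise.}\end{cases}$$
An item $y$ *agrees* with a color $\beta$ at level $i$ if $\mu_i(a(y))\in\{\beta_i,*\}$. It *suits* $\beta$ if it agrees at every level. A needle suits every color. An item with no mark $*$ suits exactly one.

The feasible sets are $\emptyset$ and the following.

- **Type I:** one bronze token.
- **Type II:** a $t$-set $x$ of items, an item $y\notin x$ that suits $\chi(x)$, one bronze token and one silver token.
- **Type III:** a needle and one token of each kind.

Suppose $a(y)<a(z)$, and let $i$ be the first level at which these addresses differ. The *hint* of $\{y,z\}$ is the string $(\mu_j(a(y)))_{j>i}$. Encode it in base 3 as an integer $h(y,z)\in[0,3^\ell)$. For equal addresses, put $h(y,z)=0$. If $S'$ denotes the set of items in $S$, define
$$g(S)=|S'|-\sum_{\{y,z\}\subseteq S'}\frac{h(y,z)}{3^\ell N}.$$
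Its marginal gains are non-negative and non-increasing. Let $\mathrm{br}(S)$, $\mathrm{si}(S)$ and $\mathrm{go}(S)$ indicate whether $S$ contains a token of each kind. Then
$$f(S)=\alpha^2\min\{1,\ g(S)/N+\mathrm{br}(S)\}+(\alpha-\alpha^2)\,\mathrm{si}(S)+(1-\alpha)\,\mathrm{go}(S)$$
is monotone and submodular. Sets of Types I, II and III have values $\alpha^2$, $\alpha$ and $1$. The value $f(\{y,z\})$ reveals the hint of $\{y,z\}$.

### Part 1: the base algorithm

The algorithm keeps one token of each kind, the set $x$ of the first $t$ items, and a set $Y$ of at most $\ell+1$ later items. The list order identifies $x$, so $s=t+\ell+4$ and $b=0$.

Let $\beta=\chi(x)$. We maintain the invariant that, if some item read after $x$ suits $\beta$, then some item of $Y$ does. Each new item is added to $Y$. If this makes $|Y|=\ell+2$, we drop one item as follows.

If two items of $Y$ have the same address, drop either. Otherwise, let $z$ have the largest address. Among the other $\ell+1$ items, two, say $y$ and $y'$, first differ from $z$ at the same level $i$. Name them so that $a(y)_i\le a(y')_i$. Their hints with $z$ reveal their marks at all levels $j>i$. If one of them disagrees with $\beta$ at such a level, drop it.

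Otherwise, both agree with $\beta$ at all levels $j>i$. They have equal marks at all levels $j<i$, since they share the prefix of length $i-1$. Given this prefix, the values of the $i$-th coordinate that agree with $\beta$ form an initial segment of $[G]$ if $\beta_i=0$, and a final segment if $\beta_i=1$. Drop $y'$ in the first case and $y$ in the second. If the dropped item suits $\beta$, so does the other one. The invariant is preserved.

The algorithm outputs the best feasible set that it holds. If the optimum is $1$, then a needle and all three kinds of token have arrived. Either $x$ contains a needle, or the invariant supplies a set of Type II. So the output has value at least $\alpha$. If the optimum is $\alpha$ or $\alpha^2$, a bronze token gives $\alpha^2$. The algorithm is thus $\alpha$-approximate on every sequence.

### Part 2: the lower bound

Choose all cuts independently and uniformly. Stream all items in order of address, followed by all tokens. Fix the algorithm's coins. We may assume that it obeys its memory bound whatever answers it receives. While the items arrive, all oracle answers are determined by the hints between items it holds.

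**A run without needles.** The *null run* processes the items with every $*$ in every hint replaced by $0$. In this run, the level-$j$ mark of $a$ depends only on $a$ and $c(a_{<j})$. For an internal node $u$, let $M_u$ be the set held in the null run just after the last item below $u$ has been processed.

In the null run, the hint of $\{y,z\}$ with $a(y)<a(z)$ involves only the cuts of nodes whose entire subtree precedes $z$. Hence $M_u$ is a function of the cuts other than those of $u$ and its ancestors.

Call $u$ *exposed* if $u$ is a prefix of $a^*$ and $M_u$ contains an item below the child $c(u)$ of $u$. The first condition depends only on the cuts of the proper ancestors of $u$, and has probability $G^{-|u|}$. The set $M_u$ meets at most $m$ of the $G$ child subtrees. Therefore
$$\Pr[u\text{ is exposed}]\le G^{-|u|}\cdot m/G .$$
Summing over all nodes, some node is exposed with probability at most $\ell m/G=1/k$.

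**The real run.** Suppose that no node is exposed. We claim that the real and null runs coincide until the tokens arrive.

Otherwise, consider the first query that is answered differently. It contains items $y,z$ with $a(y)<a(z)$ whose hint has a $*$, say at level $j$. Put $u=a^*_{<j}$. Then $y$ lies below the child $c(u)$ of $u$. The addresses of $y$ and $z$ differ before level $j$, so $z$ arrives after all items below $u$. Since $y$ is still held, $y\in M_u$. So $u$ is exposed, a contradiction.

**What remains.** Let $M$ be the set held after the last item. The root is not exposed, so no item of $M$ has first coordinate $a^*_1$. Hence no item of $M$ has a mark $*$. Thus $M$ contains no needle, and the colors suited by its items form a set $\Gamma$ of size at most $m$.

An output of value above $\alpha^2$ must now have Type II. It needs a $t$-set $x\subseteq M\cap R$ with $\chi(x)\in\Gamma$. The sets $M$ and $\Gamma$ are independent of $R$. By (∗), such an $x$ exists with probability at most $\Lambda q^t=O(1/k)$.

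On the other hand, $R$ contains a needle and a token of each kind with probability at least $1-4(1-q)^k$. In that case $\mathrm{OPT}(R)=1$. These bounds hold for every setting of the coins, so averaging over the cuts gives a fixed instance with the stated property. ∎

## Proof of Theorem 3

**Pool size.** Consider the expected number of elements that the filter accepts on a $q$-sample of a pool. It is at most $B$. Appending an admitted element increases it by at least $q/(2k)$. So a pool has at most $2kB/q$ elements.

**Approximation guarantee.** The pools are disjoint and do not depend on $R$. For a discarded element $e$, let $P_j^e$ be the content of pool $j$ when $e$ was offered to it.

Call $C\subseteq M$ *completable* if $|C|\le k$ and $\mathrm{OPT}(C\cup Z)\ge v$ for some set $Z$ of at most $k$ discarded elements. Fix one such set $Z_C$ for each completable $C$. Call pool $j$ *good for $C$* if, for every $e\in Z_C$, the filter rejects $e$ after reading $P_j^e\cap R$.

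The set $P_j^e\cap R$ is a $q$-sample of $P_j^e$, and pool $j$ refused $e$. So pool $j$ is good for $C$ with probability at least $1-k/(2k)=1/2$, independently for different $j$. With probability at least $1-(|M|+1)^k2^{-r}\ge1-\delta$, every completable set has a good pool.

Assume this event. Let $O\subseteq W$ be feasible with $f(O)\ge v$. Then $C=O\cap M$ is completable. Let pool $j$ be good for it.

Feed the filter $(P_j\cap R)\cup Z_C$ in the order in which these elements were offered, followed by the remaining elements of $C$. A rejection leaves the filter's state unchanged. By induction, every element of $Z_C$ is therefore rejected. So the accepted set lies in $(P_j\cap R)\cup C\subseteq M\cap W$. The sequence contains $C\cup Z_C$, so the accepted set contains a solution of value at least $\alpha v$. ∎

## Proof of Corollary 1

We guess $v$ as in Badanidiyuru et al. (2014), with a buffer as in Kazemi et al. (2018). Assume $\epsilon\le1/4$, since otherwise the claim is trivial. Ignore infeasible singletons.

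Keep a buffer $H$ of the $\lceil q^{-1}\ln(2/\delta)\rceil$ elements with the largest singleton values. If it never fills, it holds everything and we are done. Otherwise, let $\Delta$ be its smallest singleton value, which only increases.

The *active guesses* are the powers of $1+\epsilon$ in $[\Delta/2,\ k\Delta/\epsilon]$. There are at most $J=O(\epsilon^{-1}\log(k/\epsilon))$ of them. When an element leaves the buffer or fails to enter it, update $\Delta$ and offer the element to all active guesses. Data for inactive guesses is discarded. Below, $H$, $\Delta$ and the guesses are the final ones, and $V_v$ is the set offered to guess $v$. None of these depends on $R$.

**Lemma 2.** *Let $f$ be submodular and $\mathcal I$ down-closed. With probability at least $1-\delta/2$, every $W\supseteq R$ satisfies one of the following:*

- *(a) $\mathrm{OPT}(W\cap H)\ge(1-\epsilon)\,\mathrm{OPT}(W)$;*
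- *(b) some guess $v\ge(1-2\epsilon)\,\mathrm{OPT}(W)$ has $\mathrm{OPT}(W\cap(V_v\cup H))\ge v$.*

*Proof.* With probability at least $1-\delta/2$, the set $R$ meets $H$, and then $\mathrm{OPT}(W)\ge\Delta$. Let $O\subseteq W$ be optimal. If $f(O)\ge k\Delta/\epsilon$, then $f(O\cap H)\ge f(O)-k\Delta$, which gives (a).

Otherwise, let $v$ be the largest power of $1+\epsilon$ that is at most $(1-\epsilon)f(O)$. Then $v\ge(1-2\epsilon)f(O)\ge\Delta/2$ and $v<k\Delta/\epsilon$, so $v$ is active. An element outside $V_v\cup H$ was released before $v$ became active, so its singleton value is below $\epsilon v/k$. Hence $f(O\cap(V_v\cup H))\ge f(O)-\epsilon v\ge v$. ∎

For each guess, run POOLS with the filter of Lemma 1. Apply Theorem 3 to $V_v\cup H$ with failure probability $\delta/(2J)$. By Lemma 2, the union of $H$ and all pools has ratio at least $\alpha(1-2\epsilon)\ge\alpha-2\epsilon$. The memory is $J\cdot\tilde O(k^2B/q)=\tilde O(k^3/(q\epsilon^2))$. ∎

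## Proof of Theorem 4

Use the same buffer and guesses, with $\epsilon\le1/4$. For a guess $v$, set
$$g=\min\{f,v\},\quad \tau=\frac v{2k},\quad \delta'=\frac{\delta}{2J},\quad \eta=\frac{\epsilon\delta'v}{2k},\quad r=\lceil2/\epsilon\rceil .$$
The function $g$ is monotone and submodular. For a sequence $X$, let $S(X)$ be the set obtained by scanning $X$ and taking every element whose marginal gain under $g$ is at least $\tau$.

**Algorithm.** Use a chain of $r$ pools. Pool $P$ admits $e$ if
$$\mathbb E\big[(g(e\mid S(X))-\tau)_+\big]\ge\eta,$$
where $X$ is a $q$-sample of $P$.

After the deletions, *run $j$* scans $P_j\cap R$, followed by the survivors in $H$ and in the other pools of this guess. It produces a set $S_j$, whose first $k$ elements (or all, if there are fewer) form a candidate. One more candidate is the greedy solution on $H\cap R$. Return the best candidate over all guesses.

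**Memory.** Each admission raises $\mathbb E\,g(S(X))\le v$ by at least $q\eta$. So a pool has at most $2k/(q\epsilon\delta')$ elements. Multiplying by $rJ$ and adding $|H|$ gives the stated bound.

**Approximation guarantee.** Fix $v$ and write $R_v=R\cap(V_v\cup H)$. Let $E$ be the event that $\mathrm{OPT}(R_v)\ge v$. Let $E_j$ be the event that $R_v\setminus P_j$ contains a feasible set of $g$-value at least $(1-\epsilon)v$.

If $E$ holds with witness $O$, then submodularity and the disjointness of the pools give
$$\sum_j\big(g(O)-g(O\setminus P_j)\big)\le g(O)=v .$$
Fewer than $1/\epsilon$ terms exceed $\epsilon v$. So $E$ implies $E_j$ for at least $r/2$ indices $j$.

Now fix $j$ and condition on $R\setminus P_j$, which determines $E_j$. Suppose that $E_j$ holds, and fix a witness $O$. Let $Z$ be the set of elements of $O$ that all $r$ pools refused, and put
$$\Xi=\sum_{e\in Z}\big(g(e\mid S(P_j^e\cap R))-\tau\big)_+ .$$
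Under our conditioning, $P_j\cap R$ is still a $q$-sample. Hence $\mathbb E\,\Xi\le k\eta$, and $\Xi\le\epsilon v$ except with probability $\delta'/2$.

Suppose $\Xi\le\epsilon v$. If $|S_j|\ge k$, the candidate has value at least $k\tau=v/2$. Otherwise, the candidate is $S_j$ itself. Every element of $O\setminus Z$ was scanned and has gain below $\tau$ with respect to $S_j$. For $e\in Z$, we have $S(P_j^e\cap R)\subseteq S_j$. Therefore
$$(1-\epsilon)v\le g(O)\le g(S_j)+\sum_{e\in O}g(e\mid S_j)\le g(S_j)+k\tau+\Xi .$$
In both cases, the candidate has value at least $(1/2-2\epsilon)v$.

Say that a run *fails* if its candidate is worth less than this. We have shown that $\Pr[E_j\text{ and run }j\text{ fails}]\le\delta'/2$. If $E$ holds and all runs fail, then at least $r/2$ of these $r$ events occur. By Markov's inequality, this has probability at most $\delta'$.

Take a union bound over the guesses, and apply Lemma 2 with $W=R$. In case (b), the output has value at least $(1/2-3\epsilon)\,\mathrm{OPT}(R)$. In case (a), greedy gives at least $(1-1/e)(1-\epsilon)\,\mathrm{OPT}(R)$ (Nemhauser et al., 1978), which is no smaller. Rescaling $\epsilon$ completes the proof. ∎

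## Proof of Lemma 1

These algorithms are known, and we check only that they have the required form. Let $O$ be a feasible subset of the input with $f(O)\ge v$.

**Cardinality.** Keep $d=\lceil1/\epsilon\rceil$ disjoint sets. Accept $e$ into the first $S_i$ with $|S_i|<k$ and $f(e\mid S_i)\ge v/(2k)$, if there is one. Then $B=dk$.

For the analysis, extend each $S_i$ to a set $S_i'$ by adding accepted elements of $O$ of gain at least $v/(2k)$. Stop when none remains or the size is $k$. If some $S_i'$ has size $k$, its value is at least $v/2$. Otherwise, every element of $O$ has gain below $v/(2k)$ with respect to each $S_i'$, and so $f(S_i')\ge f(O\cup S_i)-v/2$. Disjointness, submodularity and non-negativity give $\sum_if(O\cup S_i)\ge(d-1)f(O)$. Hence some $S_i'$ has value at least $(1/2-\epsilon)v$.

**Matroids.** Let $F$ be the multilinear extension of $\min\{f,v\}$. Let $\lambda\approx1.146$ attain $\rho_\star$. Put $d=\lceil8/\epsilon\rceil$ and $\gamma=1+\lambda/d$, so that $\gamma\le\lambda$. For each level $\theta_i=\gamma^i\epsilon v/k\le v$ with $i\ge0$, keep an independent set $I_i$. Also keep a vector $x$, initially zero.

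When $e$ arrives, let $w_e=F(x+\mathbf 1_e)-F(x)$. For every $i$ with $\theta_i\le w_e$ and $I_i+e$ independent, add $e$ to $I_i$ and increase $x_e$ by $\theta_i/(dw_e)$. Accept $e$ if this happens for some $i$. Summing a geometric series gives $x_e\le\gamma/\lambda\le1$. Moreover, $B=O(k\epsilon^{-1}\log(2k/\epsilon))$, and
$$F(x)=\sum_ex_ew_e=\frac1d\sum_i\theta_i|I_i| .$$

The set $I_i$ spans every element with $w_e\ge\theta_i$, so $O$ has at most $|I_i|$ such elements. Also, $w_e\le\theta_0+(\gamma-1)\sum_{i:\theta_i\le w_e}\theta_i$. Therefore
$$v\le F(x)+\sum_{e\in O}w_e\le(1+\lambda)F(x)+\epsilon v .$$

For each residue $j$ modulo $d$, build an independent set $T_j$ greedily from the sets $I_i$ with $i\equiv j$, in decreasing order of $i$. Give $e\in T_j$ the weight $\omega_j(e)=\theta_i$ of the level at which it was added. At least $|I_i|$ elements of $T_j$ have weight at least $\theta_i$. Hence
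$$\sum_{e\in T_j}\omega_j(e)\ge(1-\gamma^{-d})\sum_{i\equiv j}\theta_i|I_i| .$$

Define $x'_e=\sum_{j:e\in T_j}\omega_j(e)/(dw_e)$. Then $x'\le\frac1d\sum_j\mathbf 1_{T_j}$, so $x'$ lies in the matroid polytope. Since also $x'\le x$, submodularity gives
$$F(x')\ge\sum_ex'_ew_e\ge(1-\gamma^{-d})F(x)\ge(\rho_\star-O(\epsilon))\,v .$$
Pipage rounding (Calinescu et al., 2011) turns $x'$ into an independent subset of its support of value at least $F(x')$. Rescale $\epsilon$.

**Matchoids.** Run STREAMING-GREEDY of Chekuri et al. (2015) on $g=\min\{f,v\}$, with additive threshold $\epsilon v/k$ and exchange parameter $1$. It changes its state only when it accepts an element. By their Lemma 5, each acceptance raises the value of the current solution by at least $\epsilon v/k$, so $B\le k/\epsilon$. By their Lemma 11 and monotonicity, the final solution $S$ satisfies $v=g(O)\le\epsilon v+4\kappa\,g(S)$. ∎
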